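# Near-Optimal Sparse Supports for Stochastic Optimal Transport and Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In network design, the support of a transport plan must be fixed before the supplies, demands and link failures are known. We prove that a sparse support is almost as good as the complete network. For arbitrary profits and independent randomness, the union of $K=O(\epsilon^{-9}\log(1/\epsilon)/p)$ sampled matchings retains a $1-\epsilon$ fraction of the expected optimal profit, where $p$ is a lower bound on the availability of a link. This support has at most $K$ entries in each row and column, whatever the number of points.

The theorem also holds on non-bipartite graphs. It therefore gives a $(1-\epsilon)$-approximation for weighted stochastic matching with $O_\epsilon(1/p)$ queries per vertex, which is the optimal dependence on $p$. The best factor known to us with this many queries was $0.68$. We also show that degree $\Omega(1/(\epsilon p))$ is necessary. The proof uses an unbalanced transport problem whose normalized dual prices are stable in $\ell_1$, and hence nearly uncorrelated.

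## 1. Introduction

Optimal transport (OT) matches supplies to demands, and its solution tells us which pairs of points to connect. When connections are expensive, the plan should use few of them. This has motivated sparsity-inducing regularizers (Blondel et al., 2018) and explicit cardinality constraints (Liu et al., 2023). Manupriya et al. (2024) brought such constraints to unbalanced OT (UOT) and analyzed greedy algorithms through weak submodularity.

For one pair of measures, an optimal plan with fewer nonzero entries than points always exists. The harder question arises when one support has to serve many possible measures. This is the *process flexibility* problem (Jordan & Graves, 1995; Luo et al., 2023), in which plants are linked to products before demand is known. It is the first application considered by Manupriya et al. (2024), who compute a sparse plan for each of several sampled demands and pool the supports. Their guarantees concern the individual plans and do not cover the pooled network on new demands.

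The same question is studied as *stochastic matching* (Blum et al., 2015). Each edge of a graph is present independently with probability $p$, and one wants a low-degree subgraph that preserves the expected maximum matching. Degree $\Omega(1/p)$ is necessary for any constant factor. To the best of our knowledge, it has remained open whether degree $O_\epsilon(1/p)$ suffices for the factor $1-\epsilon$, even on unweighted bipartite graphs. For weighted graphs, we know of no earlier bound polynomial in $1/p$.

**Contributions.** We answer both questions with one theorem.

- We prove that pooling $O(\epsilon^{-9}\log(1/\epsilon)/p)$ sampled solutions loses at most an $\epsilon$ fraction of the optimal profit (Theorem 3.1). The graph and the profits are arbitrary, and both the masses and the edges may be random.
- We obtain near-optimal flexibility designs with a linear number of links for every profit matrix (Corollary 5.1). We also obtain the optimal dependence on $p$ for weighted stochastic matching (Corollary 5.2).
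- We prove a lower bound of $\Omega(1/(\epsilon p))$ on the degree (Proposition 3.2). The optimal degree is therefore $\epsilon^{-\Theta(1)}/p$.
- Our main tool is a stability result for the dual prices of a UOT problem (Lemma 3.4). Its constants do not depend on the size or the degrees of the graph.

The lemmas and the lower bound are proved in the appendix.

## 2. Preliminaries

Let $G=(V,E)$ be a finite simple graph with profits $w_e>0$. For $\gamma\in\mathbb R^E_+$, let $d_v(\gamma)=\sum_{e\ni v}\gamma_e$ be the load of vertex $v$, and let $\gamma(A)=\sum_{e\in A}\gamma_e$. We identify a matching with its indicator vector and write $x_+=\max\{x,0\}$.

### 2.1. Optimal Transport and Matchings

For $A\subseteq E$, let $\mathcal P(A)$ be the convex hull of the matchings contained in $A$. Given masses $b\in[0,1]^V$, define

$$\mathrm{val}(A,b)=\max\{\langle w,\gamma\rangle:\ \gamma\in\mathcal P(A),\ d(\gamma)\le b\}.\tag{1}$$

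We call the feasible points *plans*. Problem (1) has two main special cases.

- If $G$ is bipartite and $b=(\mu,\nu)$, the plans are the nonnegative matrices supported on $A$ with $\gamma\mathbf 1\le\mu$ and $\gamma^\top\mathbf 1\le\nu$. This is the transport problem between measures of possibly different total mass.
- If $b=\mathbf 1$, then (1) is the maximum-weight matching problem in $A$.

### 2.2. Random Scenarios

A *scenario* $\omega$ consists of a mass $b_v\in[0,1]$ for each vertex and an indicator $\xi_e\in\{0,1\}$ for each edge. All these variables are independent. Write $\bar b_v=\mathbb E b_v$ and $p_e=\mathbb E\xi_e$. The *availability* is a number $p>0$ such that

$$p_e\,\bar b_i\,\bar b_j\ge p\qquad\text{for every edge }e=ij.$$

For a support $S\subseteq E$, let $S_\omega=\{e\in S:\xi_e=1\}$ be its present edges. Define

$$F(S)=\mathbb E\,\mathrm{val}(S_\omega,b),\qquad \mathrm{OPT}=F(E).$$

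The benchmark OPT is thus the expected profit with no sparsity constraint.

## 3. Proposed Method

### 3.1. Learning a Sparse Support

A *solver* is a measurable rule that assigns to each scenario a plan $\gamma^*(\omega)$ for $(E_\omega,b)$. Let $q=\mathbb E\gamma^*$. The expected profit of the solver is $\langle w,q\rangle$, which equals OPT if the solver is exact.

> **Algorithm 1: Pooling sampled plans**
>
> **Input:** a sampler of scenarios, a solver $\gamma^*$, a sparsity level $K$.
>
> Set $S_0=\emptyset$. For $t=1,\dots,K$:
> 1. Draw a fresh scenario $\omega_t$ and compute $\gamma^*(\omega_t)$.
> 2. Draw a random matching $M_t$ with mean $\gamma^*(\omega_t)$.
> 3. Set $S_t=S_{t-1}\cup M_t$.
>
> **Return** $S_K$.

The iterations can run in parallel. If the solver returns a matching, step 2 is trivial and we recover the sampling algorithm of Behnezhad et al. (2019). Our main result is the following.

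**Theorem 3.1.** *Let $\epsilon\in(0,1/2]$ and $K\ge 2\lceil 4000\,\epsilon^{-9}p^{-1}\ln(1/\epsilon)\rceil$. For every solver, $S_K$ has maximum degree at most $K$ and*

$$\mathbb E F(S_K)\ge\langle w,q\rangle-14\epsilon\,\mathrm{OPT}.$$

*In particular, an exact solver gives $\mathbb E F(S_K)\ge(1-14\epsilon)\mathrm{OPT}$.*

No choice of support avoids a linear dependence on $1/p$ or a polynomial dependence on $1/\epsilon$.

**Proposition 3.2.** *Let $p\in(0,1/2]$ and $\epsilon\in(0,1/8]$. There is a bipartite instance with unit profits, unit masses and $p_e=p$ in which every $S$ with $F(S)\ge(1-\epsilon)\mathrm{OPT}$ has maximum degree greater than $1/(8\epsilon p)$.*

The construction is in Appendix A2.6. The rest of this section proves Theorem 3.1, and the objects introduced below are used only in the analysis.

### 3.2. An Unbalanced Problem and Its Prices

Delete all edges with $q_e=0$, and then all isolated vertices. This does not affect the algorithm and can only decrease OPT. Define

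$$s_v=\frac1{\bar b_v}\sum_{e\ni v}q_ew_e>0,\qquad h_v=\frac{s_v}{\epsilon},\qquad \kappa=\frac{\epsilon^9p}{4000}.$$

The *scale* $s_v$ is the solver's profit at $v$ per unit of expected mass. It satisfies

$$\sum_v\bar b_vs_v=2\langle w,q\rangle\le2\,\mathrm{OPT}.\tag{2}$$

We penalize the use of the last $\epsilon$ fraction of each mass. The *overload* of $v$ is $z_v=(d_v(\gamma)-(1-\epsilon)b_v)_+$, and the penalized problem is

$$\Phi(A,b)=\max\Big\{\langle w,\gamma\rangle-\sum_{v:\,b_v>0}\frac{h_vz_v^2}{2\epsilon b_v}:\ \gamma\in\mathcal P(A),\ d(\gamma)\le b\Big\}.\tag{3}$$

This is a UOT problem with a one-sided quadratic penalty on the marginals. The potential $\Psi(S)=\mathbb E\,\Phi(S_\omega,b)$ is nondecreasing in $S$ and lies in $[0,\mathrm{OPT}]$.

**Lemma 3.3.** *Let $\gamma$ solve (3), with overloads $z$. There are prices $u\in\mathbb R^V_+$ with the following properties.*

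1. *The plan $\gamma$ maximizes $\langle w,y\rangle-\langle u,d(y)\rangle$ over $y\in\mathcal P(A)$.*
2. *We have $z_v=\epsilon b_v\min\{1,u_v/h_v\}$. If $u_v>0$, then $d_v(\gamma)=(1-\epsilon)b_v+z_v$.*
3. *We have $\langle u,b\rangle\le2\,\mathrm{val}(A,b)$, and every $y\in\mathcal P(A)$ satisfies*
$$\langle w,y\rangle+\langle u,b-d(y)\rangle\le(1+2\epsilon)\,\mathrm{val}(A,b).$$

The proof is in Appendix A2.1. By part 2, the overloads are capped and rescaled prices.

### 3.3. Stability and Decorrelation

Deleting an edge may change the optimal plan along a long alternating path. The total change in the overloads is nevertheless bounded.

**Lemma 3.4.** *Let $A'\subseteq A$. Let $\gamma$ and $\gamma'$ solve (3) for $(A,b)$ and $(A',b)$, with overloads $z$ and $z'$.*

1. *We have $\|z-z'\|_1\le2\gamma(A\setminus A')$.*
2. *If every edge of $A\setminus A'$ has profit at most $t$, where $t\ge0$, then $|z_v-z'_v|\le\epsilon b_vt/h_v$ for all $v$.*

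The proof is in Appendix A2.2. Taking $A'=A$ shows that the optimal overload vector $z(A,b)$ is unique.

Now fix a support $S$ and let $z=z(S_\omega,b)$. We choose a deterministic *threshold* $\theta_v\in[0,h_v]$ for each vertex and set

$$a_v=\Big(\frac{\epsilon b_v\theta_v}{h_v}-z_v\Big)_+=\frac{\epsilon b_v}{h_v}(\theta_v-u_v)_+.\tag{4}$$

Vertex $v$ can take $a_v$ more units of load at a marginal penalty of at most $\theta_v$.

Call $v$ *saturated* if $\mathbb Ez_v>(\epsilon-\epsilon^3)\bar b_v$. For such a vertex set $\theta_v=0$, so that $a_v=0$. For an unsaturated vertex, choose $\theta_v$ so that

$$\mathbb Ea_v=\epsilon^3\bar b_v.\tag{5}$$

This is possible because $\mathbb Ea_v$ varies continuously from $0$ to $\epsilon\bar b_v-\mathbb Ez_v$ as $\theta_v$ goes from $0$ to $h_v$.

Stability implies that most pairs of unsaturated vertices have spare capacity at the same time reasonably often.

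**Lemma 3.5.** *There are numbers $r_{ij}\ge0$ with $\sum_ih_i\sum_jr_{ij}\le1734\,\epsilon^{-2}\,\mathrm{OPT}$ such that all unsaturated $i,j$ satisfy*

$$\mathbb E[a_ia_j]\ge\tfrac12\epsilon^6\,\bar b_i\bar b_j-r_{ij}.$$

The proof is in Appendix A2.3. The bound on the total error involves neither $p$ nor the degrees of $S$.

### 3.4. Dual Analysis of Algorithm 1

To certify that $S$ is nearly optimal, we would like its prices to cover the edges outside $S$, in the sense that $u_i+u_j\ge w_{ij}$. Covering each edge with high probability is not enough, because the solver might use an edge in exactly the scenarios where it is uncovered. We therefore cover these edges with the deterministic thresholds.

Let $L$ be the set of edges $e=ij\notin S$ such that $q_e\le\kappa$, $w_e\le\max\{h_i,h_j\}$, and both ends are unsaturated. Define

$$g_e=(w_e-\theta_i-\theta_j)_+,\qquad \Delta(S)=\sum_{e\in L}q_eg_e.$$

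The first lemma below shows that $\Delta(S)$ acts as a duality gap. The second shows that if this gap is large, one more sample raises the potential.

**Lemma 3.6.** *Every support $S$ satisfies*

$$\langle w,q\rangle\le F(S)+\Delta(S)+\sum_{e\notin S:\ q_e>\kappa}q_ew_e+11.5\,\epsilon\,\mathrm{OPT}.$$

**Lemma 3.7.** *Let $M$ be a random matching with mean $q$. Every fixed support $S$ satisfies*

$$\Delta(S)\le\frac{2}{\epsilon^6p}\big(\mathbb E\Psi(S\cup M)-\Psi(S)\big)+\epsilon\,\mathrm{OPT}.$$

The proofs are in Appendices A2.4 and A2.5.

*Proof of Theorem 3.1.* The degree bound holds because $S_K$ is a union of $K$ matchings. These matchings are independent and have mean $q$.

Let $T=\lceil\ln(1/\epsilon)/\kappa\rceil$, so that $K\ge2T$. Since $0\le\Psi\le\mathrm{OPT}$, some $t\in\{T,\dots,2T-1\}$ satisfies

$$\mathbb E\Psi(S_{t+1})-\mathbb E\Psi(S_t)\le\mathrm{OPT}/T.$$

We have $2/(\epsilon^6pT)\le\epsilon/2$. Hence Lemma 3.7, applied conditionally on $S_t$, gives $\mathbb E\Delta(S_t)\le1.5\,\epsilon\,\mathrm{OPT}$.

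An edge with $q_e>\kappa$ is missing from $S_t$ with probability at most $e^{-\kappa T}\le\epsilon$. Taking expectations in Lemma 3.6 therefore gives

$$\langle w,q\rangle\le\mathbb EF(S_t)+(1.5+1+11.5)\,\epsilon\,\mathrm{OPT}.$$

The theorem follows because $F(S_t)\le F(S_K)$. ∎

## 4. Related Works

**Sparse transport and flexibility.** The guarantees of Manupriya et al. (2024) compare against the best sparse support and lose a factor that depends on a submodularity ratio. The same is true of the improved matroid algorithm of Fu et al. (2026). We allow a larger budget and compare against the complete network.

For uniform profits, Chen et al. (2015, 2019) obtain near-optimal flexibility designs of average degree $O(\log(1/\epsilon))$ under boundedness assumptions. Chou et al. (2010) use constraint sampling when each optimal flow is bounded by a constant multiple of its mean. That condition can fail for general profits, and Theorem 3.1 makes no assumption on the optimal flows.

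**Stochastic matching.** The problem was introduced by Blum et al. (2015), and Assadi et al. (2016) obtained the factor $1/2-\epsilon$ with degree nearly linear in $1/p$. The table lists the strongest later results known to us, the most recent of which date from 2025.

| Work | Graphs | Factor | Maximum degree |
|---|---|---|---|
| Assadi & Bernstein (2019) | unweighted | $2/3-\epsilon$ | $O_\epsilon(\log(1/p)/p)$ |
| Behnezhad et al. (2020) | unweighted | $1-\epsilon$ | quasi-polynomial in $1/p$ |
| Behnezhad & Derakhshan (2020) | weighted | $1-\epsilon$ | super-polynomial in $1/p$ |
| Behnezhad et al. (2022) | unweighted bipartite | $0.731$ | nearly linear in $1/p$ |
| Derakhshan & Saneian (2025) | weighted | $0.68$ | $O(1/p)$ |
| Azarmehr et al. (2025) | unweighted | $1-\epsilon$ | $(1/p)^{C(\epsilon)}$ |
| **This paper** | **weighted** | $1-\epsilon$ | $O(\epsilon^{-9}\log(1/\epsilon)/p)$ |

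**Origins of the techniques.** The sampling algorithm and the split into frequent and rare edges are due to Behnezhad et al. (2019). Behnezhad et al. (2020) and Azarmehr et al. (2025) showed the importance of limiting correlations between the ends of rare edges. They do so by building a matching with local algorithms, whose bounds depend on the degree. We instead control correlations between dual prices.

Quadratic marginal penalties and their duals appear in Blondel et al. (2018) and Manupriya et al. (2024). Kumabe & Yoshida (2023) use regularization to stabilize matching algorithms. The switching argument in Lemma A1.2 is classical for monomer-dimer systems (see Heilmann & Lieb, 1972).

## 5. Applications

Both corollaries use Theorem 3.1 with $\epsilon/14$ in place of $\epsilon$.

### 5.1. Designing Topology

Consider $m$ plants and $n$ products with an arbitrary nonnegative profit matrix. Links do not fail, and all supplies and demands are independent.

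**Corollary 5.1.** *Suppose that supplies lie in $[0,1]$ with means at least $p_1$, and demands lie in $[0,1]$ with means at least $p_2$. For some $K=O(\epsilon^{-9}\log(1/\epsilon)/(p_1p_2))$, Algorithm 1 with an exact solver returns at most $K$ links per row and per column, with expected profit at least $(1-\epsilon)\mathrm{OPT}$.*

*More generally, let each supply and each demand be a sum of any number of independent variables of the respective kind. Then the union of the supports of basic optimal plans for $K$ sampled scenarios has at most $K(m+n-1)$ links and satisfies the same guarantee.*

*Proof.* The first statement is Theorem 3.1 with $p=p_1p_2$.

For the second, split every vertex into its summands and copy the profits. A plan lifts to the split instance by dividing each flow in proportion to the masses, and it projects back by summation. Both maps preserve profit. Apply the theorem to the split instance, with the lifted basic optimal plan as the solver. Each sampled matching projects into the support of the corresponding basic plan. That support is a forest, so it has at most $m+n-1$ links. ∎

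For example, every deterministic supply of size at least $1/2$ is covered with $p_1=1/2$. The number of scenarios needed is independent of $m$, $n$ and the profits. This justifies the pooling step of Manupriya et al. (2024) when the individual problems are solved optimally.

### 5.2. Stochastic Matching

**Corollary 5.2.** *Let each edge of a weighted graph be present independently with probability at least $p$. For some $K=O(\epsilon^{-9}\log(1/\epsilon)/p)$, the union of maximum-weight matchings of $K$ independent realizations has maximum degree at most $K$. In expectation, it preserves a $1-\epsilon$ fraction of the expected maximum matching weight.*

*Proof.* Take $b=\mathbf 1$ in Theorem 3.1. ∎

If vertices are also present independently with probability at least $p_V$, take $b_v\in\{0,1\}$. The same statement then holds with $pp_V^2$ in place of $p$.

## 6. Conclusion

Under independent randomness, a support of degree $\mathrm{poly}(1/\epsilon)/p$ is nearly as good as the complete network, for both transport and matching. Pooling sampled solutions finds such a support, and the dependence on $p$ is optimal.

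We have not optimized the constants, and the best exponent of $1/\epsilon$ remains between $1$ and $9$. It is also open whether a similar bound holds when independent masses fluctuate on arbitrarily different scales.

## References

- Assadi, S. and Bernstein, A. Towards a unified theory of sparsification for matching problems. SOSA, 2019.
- Assadi, S., Khanna, S., and Li, Y. The stochastic matching problem with (very) few queries. EC, 2016.
- Azarmehr, A., Behnezhad, S., Ghafari, A., and Rubinfeld, R. Stochastic matching via in-n-out local computation algorithms. STOC, 2025.
- Behnezhad, S., Blum, A., and Derakhshan, M. Stochastic vertex cover with few queries. SODA, 2022.
- Behnezhad, S. and Derakhshan, M. Stochastic weighted matching: $(1-\epsilon)$ approximation. FOCS, 2020.
- Behnezhad, S., Derakhshan, M., and Hajiaghayi, M. Stochastic matching with few queries: $(1-\epsilon)$ approximation. STOC, 2020.
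- Behnezhad, S., Farhadi, A., Hajiaghayi, M., and Reyhani, N. Stochastic matching with few queries: New algorithms and tools. SODA, 2019.
- Blondel, M., Seguy, V., and Rolet, A. Smooth and sparse optimal transport. AISTATS, 2018.
- Blum, A., Dickerson, J., Haghtalab, N., Procaccia, A., Sandholm, T., and Sharma, A. Ignorance is almost bliss: Near-optimal stochastic matching with few queries. EC, 2015.
- Chen, X., Ma, T., Zhang, J., and Zhou, Y. Optimal design of process flexibility for general production systems. *Operations Research*, 2019.
- Chen, X., Zhang, J., and Zhou, Y. Optimal sparse designs for process flexibility via probabilistic expanders. *Operations Research*, 2015.
- Chou, M., Chua, G., Teo, C.-P., and Zheng, H. Design for process flexibility: Efficiency of the long chain and sparse structure. *Operations Research*, 2010.
- Derakhshan, M. and Saneian, M. Query efficient weighted stochastic matching. ICALP, 2025.
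- Edmonds, J. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards B*, 1965.
- Fu, S., Qiao, Y., Tao, D., Wan, Z., and Zhang, Q. Poisson exchange beyond submodularity. arXiv:2609.24569, 2026.
- Heilmann, O. and Lieb, E. Theory of monomer-dimer systems. *Comm. Math. Phys.*, 1972.
- Jordan, W. and Graves, S. Principles on the benefits of manufacturing process flexibility. *Management Science*, 1995.
- Kumabe, S. and Yoshida, Y. Lipschitz continuous algorithms for graph problems. FOCS, 2023.
- Liu, T., Puigcerver, J., and Blondel, M. Sparsity-constrained optimal transport. ICLR, 2023.
- Luo, D., Yu, T., and Xu, H. Group sparse optimal transport for sparse process flexibility design. IJCAI, 2023.
- Manupriya, P., Jawanpuria, P., Gurumoorthy, K. S., Jagarlapudi, S., and Mishra, B. Submodular framework for structured-sparse optimal transport. ICML, 2024.
- Wainwright, M. and Jordan, M. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.*, 2008.

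## A1. Background

### A1.1. The Matching Polytope

By Edmonds (1965), $\mathcal P(A)$ consists of the vectors $y\ge0$ supported on $A$ that have $d(y)\le\mathbf 1$ and place mass at most $(|U|-1)/2$ inside each odd vertex set $U$. In particular, $\mathcal P(A)$ is closed under decreasing coordinates toward zero. Since $|U|/3\le(|U|-1)/2$ for $|U|\ge3$, we also have

$$y\ge0,\quad \mathrm{supp}(y)\subseteq A,\quad d(y)\le b\quad\Longrightarrow\quad\langle w,y\rangle\le\tfrac32\,\mathrm{val}(A,b).\tag{A1}$$

We also use a standard fact about exponential families (Wainwright & Jordan, 2008, Theorem 3.3). Every interior point of $\mathcal P(A)\subseteq\mathbb R^A$ is the mean of a distribution on matchings of the form $\Pr[N]\propto\prod_{e\in N}\lambda_e$, with all $\lambda_e>0$.

### A1.2. Two Covariance Bounds

Index the coordinates of a scenario by $k\in V\cup E$. For a bounded function $X$ of the scenario, let $X^{-k}$ be its value when coordinate $k$ is set to zero. Define $I(X)=\sum_k\mathbb E|X-X^{-k}|$.

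**Lemma A1.1.** *Suppose that a vector-valued function $Y$ satisfies $\|Y-Y^{-k}\|_1\le C$ for all $k$ and all scenarios. Then $\sum_j|\mathrm{Cov}(X,Y_j)|\le2C\,I(X)$.*

*Proof.* Choose signs so that the left side equals $\mathrm{Cov}(X,Z)$ for $Z=\sum_j\pm Y_j$. Changing one coordinate changes $Z$ by at most $2C$.

Reveal the coordinates in a fixed order, and write $Z-\mathbb EZ=\sum_kD_k$ as a sum of martingale differences. By independence, $|D_k|\le2C$, and $D_k$ has mean zero given all coordinates other than $k$. Thus $\mathbb E[X^{-k}D_k]=0$, and

$$\mathrm{Cov}(X,Z)=\sum_k\mathbb E[(X-X^{-k})D_k]\le2C\,I(X).\qquad∎$$

**Lemma A1.2.** *Every $\gamma\in\mathcal P(A)$ is the mean of a random matching $N\subseteq A$ such that, for every vertex $i$,*

$$\sum_{j\ne i}|\mathrm{Cov}(d_i(N),d_j(N))|\le d_i(\gamma).$$

*Proof.* By compactness of the set of distributions, it suffices to treat interior points. Let $N,N'$ be independent draws from the product-form distribution with mean $\gamma$. Put $\chi=d(N)-d(N')$, so that the covariance equals $\frac12\mathbb E[\chi_i\chi_j]$.

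The entry $\chi_i$ is nonzero exactly when $i$ is an end of a path component of $N\triangle N'$. Exchanging $N$ and $N'$ on this path is a probability-preserving involution. It negates $\chi_i$, and it leaves $\chi_j$ unchanged unless $j$ is the other end.

Hence $|\mathbb E[\chi_i\chi_j]|$ is at most the probability that $i$ and $j$ are the two ends of one path. These probabilities sum over $j\ne i$ to $\Pr[\chi_i\ne0]\le2d_i(\gamma)$. ∎

## A2. Proofs of the Results in Section 3

The functions $\mathrm{val}$, $\Phi$ and $z$ are semialgebraic in $b$, and hence measurable. Prices and decompositions of optimal plans of (3) are used only in pointwise inequalities.

### A2.1. Proof of Lemma 3.3

The objective of (3) is concave and continuously differentiable, and the constraints are linear. The optimality conditions give multipliers $\lambda_v\ge0$, which vanish when $d_v(\gamma)<b_v$, such that part 1 holds with

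$$u_v=\frac{h_vz_v}{\epsilon b_v}+\lambda_v.$$

The first term is read as zero when $b_v=0$.

For part 2 there are three cases.

- If $d_v(\gamma)<b_v$, then $u_v=h_vz_v/(\epsilon b_v)<h_v$, and $u_v>0$ implies $z_v>0$.
- If $d_v(\gamma)=b_v>0$, then $z_v=\epsilon b_v$ and $u_v\ge h_v$.
- If $b_v=0$, then $d_v(\gamma)=z_v=0$.

Both claims hold in each case.

By parts 1 and 2, every $y\in\mathcal P(A)$ satisfies

$$\langle w,y\rangle-\langle u,d(y)\rangle\le\langle w,\gamma\rangle-\langle u,d(\gamma)\rangle\le\mathrm{val}(A,b)-(1-\epsilon)\langle u,b\rangle.$$

Taking $y=0$ gives $\langle u,b\rangle\le2\,\mathrm{val}(A,b)$. Adding $\langle u,b\rangle$ to both sides then gives the rest of part 3. ∎

### A2.2. Proof of Lemma 3.4

Let $u,u'$ be prices for the two solutions, and put $\delta=u-u'$. Write $\gamma$ and $\gamma'$ as the means of random matchings $N\subseteq A$ and $N'\subseteq A'$. By Lemma 3.3(1), almost surely $N$ is a maximum-weight matching of $A$ for the reduced profits $w_{ij}-u_i-u_j$. The same holds for $N'$, $A'$ and $u'$.

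Put $\chi=d(N)-d(N')$. This vector is $\pm1$ at the ends of the path components of $N\triangle N'$ and is zero elsewhere.

If $\delta_v>0$, then $u_v>0$, and Lemma 3.3(2) gives $d_v(\gamma)-d_v(\gamma')\ge z_v-z'_v\ge0$. The case $\delta_v<0$ is symmetric. Therefore every odd nondecreasing function $\sigma:\mathbb R\to\{-1,0,1\}$ satisfies

$$\sum_v|\sigma(\delta_v)|\,|z_v-z'_v|\le\sum_v\sigma(\delta_v)\big(d_v(\gamma)-d_v(\gamma')\big)=\mathbb E\sum_v\sigma(\chi_v\delta_v).\tag{A2}$$

We bound the last sum path by path.

*Paths contained in $A'$.* Let $P$ be such a path, with ends $i$ and $j$, and put $W=w(P\cap N)-w(P\cap N')$. Both $N\triangle P\subseteq A$ and $N'\triangle P\subseteq A'$ are matchings. Optimality of $N$ and $N'$ gives

$$\chi_iu_i+\chi_ju_j\le W\le\chi_iu'_i+\chi_ju'_j.$$

Thus $\chi_i\delta_i\le-\chi_j\delta_j$, and so $\sigma(\chi_i\delta_i)+\sigma(\chi_j\delta_j)\le0$. These paths contribute at most zero.

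*Part 1.* Take $\sigma=\mathrm{sign}$. At most $|N\setminus A'|$ paths are not contained in $A'$, and each contributes at most $2$. The right side of (A2) is therefore at most $2\gamma(A\setminus A')$. The left side equals $\|z-z'\|_1$, because $\delta_v=0$ implies $z_v=z'_v$.

*Part 2.* Let $i$ be an end of a path that is not contained in $A'$. Walk from $i$ to the first edge $f=kl$ outside $A'$, reaching $k$ before $l$. Then $f\in N$.

Let $P$ be the subpath from $i$ to $k$, which may have no edges, and define $W$ as before. Both $N'\triangle P\subseteq A'$ and $N\triangle(P\cup\{f\})\subseteq A$ are matchings. Optimality gives

$$W-\chi_iu'_i+u'_k\le0\le W+w_f-\chi_iu_i-u_l.$$

Hence $\chi_i\delta_i\le w_f-u_l-u'_k\le t$.

Take $\sigma(x)=\mathrm{sign}(x)\,\mathbf 1[|x|>t]$. Every path now contributes at most zero, so (A2) shows that $z_v=z'_v$ whenever $|\delta_v|>t$. If $|\delta_v|\le t$, the claim follows from Lemma 3.3(2). ∎

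### A2.3. Proof of Lemma 3.5

*Step 1: the effect of one coordinate.* Fix any support, and let $\gamma$ solve (3) on its present edges. Setting $\xi_e=0$ deletes the edge $e$. Setting $b_v=0$ has the same effect on the overloads as deleting all edges at $v$. By Lemma 3.4(1),

$$\|z-z^{-e}\|_1\le2\gamma_e,\qquad\|z-z^{-v}\|_1\le2d_v(\gamma),\qquad\sum_k\|z-z^{-k}\|_1\le6\|\gamma\|_1.\tag{A3}$$

In particular, (4) gives $\|a-a^{-k}\|_1\le2+\epsilon\le3$ for every $k$.

*Step 2: removing edges of small profit.* Let $\gamma^t$ and $z^t$ be an optimal plan and the overloads of (3) on $\{e\in S_\omega:w_e>t\}$. Let $t_i$ be the power of two in $(\epsilon s_i/8,\ \epsilon s_i/4]$. Lemma 3.4(2) gives $|z_i-z_i^{t_i}|\le\epsilon^3b_i/4$. Define

$$X_i=\Big(\frac{\epsilon b_i\theta_i}{h_i}-z_i^{t_i}\Big)_+-\frac{\epsilon^3b_i}{4},\qquad r_{ij}=|\mathrm{Cov}(X_i,a_j)|.$$

Then $a_i-\epsilon^3b_i/2\le X_i\le a_i$. For unsaturated $i$ and $j$, we use $a_j\ge0$ and (5) to get

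$$\mathbb E[a_ia_j]\ge\mathbb E[X_ia_j]\ge\tfrac12\epsilon^6\,\bar b_i\bar b_j-r_{ij}.$$

It remains to bound the errors. Lemma A1.1 and Step 1 give

$$\sum_jr_{ij}\le6\,I(X_i)\le6\big(I(z_i^{t_i})+\bar b_i\big).\tag{A4}$$

*Step 3: summing over scales.* We claim that in every scenario

$$\sum_{t\in2^{\mathbb Z}}t\,\|\gamma^t\|_1\le6\,\mathrm{val}(E_\omega,b).\tag{A5}$$

Process the edges of $S_\omega$ in decreasing order of profit. Give each edge the largest flow $y_e$ allowed by $d(y)\le b$. Once the edges of profit above $t$ have been processed, the fully loaded vertices cover all of these edges. Those vertices have total mass at most $2\sum_{e:w_e>t}y_e$, which therefore bounds $\|\gamma^t\|_1$.

The powers of two below $w_e$ sum to at most $2w_e$. So the left side of (A5) is at most $4\langle w,y\rangle$, and (A1) proves the claim.

Since $s_i<8t_i/\epsilon$, inequalities (A3) and (A5) give

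$$\sum_is_i\,I(z_i^{t_i})\le\frac8\epsilon\,\mathbb E\sum_{t\in2^{\mathbb Z}}t\sum_k\|z^t-(z^t)^{-k}\|_1\le\frac{288}{\epsilon}\,\mathrm{OPT}.$$

Combining this with (A4) and (2), we obtain

$$\sum_ih_i\sum_jr_{ij}\le\frac6\epsilon\Big(\frac{288}\epsilon+2\Big)\mathrm{OPT}\le\frac{1734}{\epsilon^2}\,\mathrm{OPT}.\qquad∎$$

### A2.4. Proof of Lemma 3.6

The edges outside $S$ with $q_e>\kappa$ appear explicitly in the statement. Every other edge belongs to at least one of the following three classes.

*Class 1: edges of $S\cup L$.* Fix a scenario, and let $u$ be prices for $(S_\omega,b)$. Let $y$ and $y'$ be the restrictions of $\gamma^*(\omega)$ to $S$ and $L$. Then $y\in\mathcal P(S_\omega)$ and $d(y')\le b-d(y)$. It follows that

$$\langle w,y'\rangle\le\langle\theta,d(y')\rangle+\langle g,y'\rangle\le\langle u,b-d(y)\rangle+\sum_vb_v(\theta_v-u_v)_++\langle g,y'\rangle.$$

By Lemma 3.3(3) and (4),

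$$\langle w,y+y'\rangle\le(1+2\epsilon)\,\mathrm{val}(S_\omega,b)+\sum_v\frac{h_va_v}{\epsilon}+\langle g,y'\rangle.$$

The vector $g$ is deterministic, so $\mathbb E\langle g,y'\rangle=\Delta(S)$. By (5) and (2), the middle term has mean at most $\epsilon\sum_v\bar b_vs_v\le2\epsilon\,\mathrm{OPT}$. Hence

$$\sum_{e\in S\cup L}q_ew_e\le F(S)+\Delta(S)+4\epsilon\,\mathrm{OPT}.$$

*Class 2: edges with a saturated end.* Parts 2 and 3 of Lemma 3.3 give $\sum_vh_v\mathbb Ez_v/\epsilon\le2\,\mathrm{OPT}$. A saturated vertex has $\mathbb Ez_v\ge\frac34\epsilon\bar b_v$. The edges of this class therefore contribute at most

$$\sum_{v\text{ saturated}}\bar b_vs_v\le\tfrac83\,\epsilon\,\mathrm{OPT}\le3\epsilon\,\mathrm{OPT}.$$

*Class 3: rare edges of large profit.* Let $H=\{e=ij:\ q_e\le\kappa,\ w_e>\max\{h_i,h_j\}\}$. The definition of $s_v$ gives

$$\sum_{e\in H,\ e\ni v}q_e\le\epsilon\bar b_v.\tag{A6}$$

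We construct a flow that uses these edges much more often than the solver does. Mark each $e=ij\in H$ independently with probability $q_e/(\epsilon p_e\bar b_i\bar b_j)$, which is at most $\kappa/(\epsilon p)\le1$. Let $\zeta_e$ indicate that $e$ is both marked and present. Define

$$\ell_{i,e}=\sum_{f=ik\in H,\ f\ne e}\zeta_fb_k,\qquad y_e=\frac{\zeta_eb_ib_j}{1+\ell_{i,e}+\ell_{j,e}}.$$

For every edge at $i$, the denominator is at least $\sum_{f=ik\in H}\zeta_fb_k$. Thus $d_i(y)\le b_i$.

Because the graph is simple, the numerator and denominator of $y_e$ are independent. The numerator has mean $q_e/\epsilon$, and by (A6) the denominator has mean at most $3$. Jensen's inequality gives $\mathbb Ey_e\ge q_e/(3\epsilon)$. By (A1),

$$\sum_{e\in H}q_ew_e\le3\epsilon\,\mathbb E\langle w,y\rangle\le4.5\,\epsilon\,\mathrm{OPT}.$$

Adding the three bounds proves the lemma. ∎

### A2.5. Proof of Lemma 3.7

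Take the scenario to be independent of $M$. Condition on $b$ and on $(\xi_e)_{e\in S}$, and let $\gamma$ solve (3) for $(S_\omega,b)$. Represent $\gamma$ by a random matching $N$ as in Lemma A1.2, and put $c_{ij}=|\mathrm{Cov}(d_i(N),d_j(N))|$. Then $\sum_{j\ne i}c_{ij}\le b_i$.

Now reveal $M$ and the remaining edge indicators. For each present edge $e=ij\in M\cap L$ with $g_e>0$, set

$$y_e=(a_ia_j-c_{ij})_+.$$

Set $y_e=0$ on all other edges.

*Feasibility of $\gamma+y$.* Since $\theta_v\le h_v$, we have

$$a_v\le\epsilon b_v-z_v\le b_v-d_v(\gamma)\le1-d_v(\gamma).$$

As $M$ is a matching, $d_v(y)\le a_v$. Hence $d(\gamma+y)\le b$.

The probability that $N$ leaves both $i$ and $j$ unmatched is at least $(1-d_i(\gamma))(1-d_j(\gamma))-c_{ij}$, and so it is at least $y_e$. On this event, add $e$ to $N$ with the conditional probability that makes its overall probability $y_e$. The added edges belong to $M$, so they are disjoint from each other. The result is a random matching with mean $\gamma+y$. Therefore $\gamma+y\in\mathcal P((S\cup M)_\omega)$.

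*The gain.* If $a_v>0$, adding at most $a_v$ units of load keeps the overload at most $z_v+a_v=\epsilon b_v\theta_v/h_v$. The derivative of the penalty at $v$ therefore stays at most $\theta_v$. It follows that

$$\Phi((S\cup M)_\omega,b)-\Phi(S_\omega,b)\ge\sum_{e\in L}g_ey_e.$$

Write each $e\in L$ as $ij$ with $h_i\ge h_j$. The definition of $L$ gives $q_ep_eg_e\le\kappa h_i$. Since $L\cap S=\emptyset$, the matching $M$ and the indicators on $L$ are independent of the conditioned variables. Averaging over them, the gain is at least

$$\sum_{e=ij\in L}q_ep_eg_e\,(a_ia_j-c_{ij})\ \ge\ \sum_{e=ij\in L}q_ep_eg_e\,a_ia_j-\kappa\sum_ih_ib_i.$$

Take the remaining expectation, and use Lemma 3.5, inequality (2) and $p_e\bar b_i\bar b_j\ge p$:

$$\mathbb E\Psi(S\cup M)-\Psi(S)\ \ge\ \frac{\epsilon^6p}{2}\,\Delta(S)-\kappa\Big(\frac{1734}{\epsilon^2}+\frac2\epsilon\Big)\mathrm{OPT}.$$

The subtracted term is at most $1735\,\kappa\,\epsilon^{-2}\,\mathrm{OPT}\le\frac12\epsilon^7p\,\mathrm{OPT}$. Rearranging proves the lemma. ∎

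### A2.6. Proof of Proposition 3.2

Let $\ell$ be the least positive integer with $\rho:=(1-p)^\ell\le4\epsilon$. Since $p\le1/2$, we have $\rho>2\epsilon$.

Take $n$ products, each adjacent to $\ell$ private plants. Add $\lfloor\rho n\rfloor$ shared plants, each adjacent to every product. Call a product *stranded* if all its private edges fail. Products are stranded independently with probability $\rho$.

In the full graph, match every other product to a private plant, and match the stranded products greedily to shared plants. While at least $\sqrt n$ shared plants are free, each attempt fails with probability at most $(1-p)^{\sqrt n}$. With high probability there are $\rho n+o(n)$ stranded products. Hence $\mathrm{OPT}=(1-o(1))n$.

Now let $S$ have maximum degree $D\le1/(8\epsilon p)$, so that $Dp\rho\le1/2$. A matching in $S_\omega$ has size at most the number of products that are not stranded, plus the number of edges of $S_\omega$ between shared plants and stranded products. Therefore

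$$F(S)\le(1-\rho)n+\rho n\cdot Dp\rho\le(1-\rho/2)\,n.$$

Since $\rho/2>\epsilon$, this is less than $(1-\epsilon)\mathrm{OPT}$ for large $n$. ∎
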